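# WHEN DOES A STOCK TARGET RESTART PRICE ADJUSTMENT?

Claude

*Autonomous unpublished manuscript*

*The paper determines the long-horizon behavior of Aoki's open-loop feedback pricing policy for a terminal stock target. It assumes linear excess demand, unrestricted prices, normal noise of known variance $\sigma^2$, and a normal prior with nonzero mean slope. For every downward sloping demand line, the price stalls with positive probability at a level where the mean excess demand $M$ is not zero. The law of $M$ has support $[-\kappa\sigma,\kappa\sigma]$, where $\kappa\approx1.556$. As the horizon grows, the stall ends at an explicit fraction of the horizon which depends only on $M/\sigma$. The resulting loss per period is strictly decreasing in $|M|>0$ and is unbounded as $M\to0$. There are arbitrarily small skew perturbations of the noise under which, with positive probability, the stall lasts to the end.*

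## 1. INTRODUCTION

A marketeer posts a price $p_t$ in each period $t=1,\dots,T$ and serves the excess demand

$$x_t=\beta-\alpha p_t+\xi_t$$

out of his stock, so that $S_{t+1}=S_t-x_t$. He learns about $(\alpha,\beta)$ by Bayes' rule. His cost is

$$J=(S_{T+1}-S^*)^2+\lambda\sum_{t=1}^Tx_t^2 .$$

Aoki [1] derived the open-loop feedback policy for this problem, and also the one-period policy which minimizes the conditional mean of $x_t^2$. He concluded that, apart from a stock adjustment term, both behave like stochastic approximation for large $t$. His expansions presuppose that the accumulated dispersion of prices tends to infinity.

We shall see that this can fail. A marketeer who doubts that demand responds to price leaves the price where it is, and so never resolves the doubt. His stock then drifts away from its target while the time left to correct it shrinks. We ask whether the stock target makes him move the price again, when it does so, and what the delay costs.

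The turn-off of cautious controllers is an old observation [2], [3]. Incomplete learning in controlled regressions is studied in [4], [5], [6]. The closest work is that of Kaji, Kandori and Yamamoto [7], [8], who treat infinite-horizon rules in the same normal regression. They prove incomplete learning through a multiplicative contraction of the gap between the current and the average action. Their theorems for interior actions require a transversality condition which, as they point out, fails for rules that aim the predicted outcome at a target. Aoki's rules are of this kind. For a targeting rule without caution, the least squares self-tuning regulator, Liu [9] proves optimal tracking. To our knowledge, neither the date at which a terminal target ends turn-off nor the resulting cost has been determined before.

Section 2 writes both policies as a random product. Section 3 finds the exact range of errors at which the one-period policy can stall. Section 4 contains the main results: the restart date, the limiting stock path and cost, and the effect of skewed noise. The restart date is given by an entry–exit relation of the type known for delayed loss of stability [10], [11]; see [12] for multiplicative noise.

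## 2. THE PRICE ADJUSTMENT EQUATIONS

The true parameters $\alpha>0$ and $\beta$ are fixed, and probabilities refer to the noise alone. The constants $S_1$, $S^*$ and $\lambda>0$ do not depend on $T$. Prices range over the real line. We measure quantities in units of $\sigma$, and except in Section 4.3 the $\xi_t$ are independent standard normal variables.

The marketeer has a nondegenerate normal prior. Before choosing $p_t$, his belief about $(-\alpha,\beta)$ has mean $(-\alpha_t,\beta_t)$ and a precision matrix which we write as

$$\begin{pmatrix}Q_t+n_t\bar p_t^{\,2}&n_t\bar p_t\\ n_t\bar p_t&n_t\end{pmatrix},\qquad n_t>0,\quad Q_t>0 .$$

Apart from the contribution of the prior, $\bar p_t$ is the average past price and $Q_t$ is the sum of squared deviations from it, which is $ts_t^2$ in [1]. We assume $\alpha_1\ne0$, since otherwise the price never moves. Put

$$\bar x_t=\beta_t-\alpha_t\bar p_t,\qquad C_t=\alpha_tQ_t,\qquad d_t=p_t-\bar p_t,\qquad w_t=n_t/(n_t+1).$$

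**Fact 1** (least squares updating; see, e.g., [7]). *We have $n_{t+1}=n_t+1$ and*

$$\begin{aligned}\bar p_{t+1}&=\bar p_t+d_t/n_{t+1},& Q_{t+1}&=Q_t+w_td_t^2,\\ \bar x_{t+1}&=\bar x_t+(x_t-\bar x_t)/n_{t+1},\quad& C_{t+1}&=C_t-w_td_t(x_t-\bar x_t).\end{aligned}\tag{2.1}$$

Since $\sum_{s\ge k}1/(w_sn_{s+1}^2)=1/n_k$, the Cauchy–Schwarz inequality gives

$$(\bar p_t-\bar p_k)^2\le (Q_t-Q_k)/n_k,\qquad t\ge k.\tag{2.2}$$

Both policies minimize $(\bar x_t-\alpha_td_t-\Delta_t)^2+d_t^2/Q_t$. Up to a term free of $d_t$, this is the posterior mean of $(x_t-\Delta_t)^2$. The *one-period policy*, equation (7) of Section 3 in [1], has $\Delta_t=0$. The *open-loop feedback policy*, equation (6) of Section 4 in [1], has

$$\Delta_t=(S_t-S^*)/r_t,\qquad r_t=T+1-t+\lambda .$$

In both cases

$$d_t=\frac{C_tg_t}{1+C_t^2/Q_t},\qquad g_t=\bar x_t-\Delta_t .\tag{2.3}$$

Equivalently, $\alpha d_t=\rho_tg_t$, where $\rho_t=\alpha\alpha_t/(\alpha_t^2+1/Q_t)$.

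The quantities $N=n_t+r_t$ and $c_0=S_t-S^*+n_t\bar x_t$ do not change with $t$. Hence the open-loop feedback policy satisfies

$$g_t=\frac{N\bar x_t-c_0}{r_t}=\frac{c_0-N\Delta_t}{n_t}.\tag{2.4}$$

We run all policies on the same noise sequence. By (2.4), the state at any fixed date converges, as $T\to\infty$, to the state under the one-period policy. We therefore refer to that policy as the case $T=\infty$.

Let $m_t=\beta-\alpha p_t$ be the true mean excess demand, and put

$$\mu_t=\beta-\alpha\bar p_t,\qquad e_t=\bar x_t-\mu_t,\qquad \zeta_t=\xi_t-e_t .$$

Then

$$n_{t+1}e_{t+1}=n_te_t+\xi_t,\qquad m_t=\mu_t-\alpha d_t,\qquad x_t-\bar x_t=\zeta_t-\alpha d_t .\tag{2.5}$$

Thus $e_t$ does not depend on the policy, and $e_t\to0$ a.s. Substitution in (2.1) gives the exact product form

$$C_{t+1}=C_t(a_t-b_t\xi_t),\qquad b_t=\frac{w_tg_t}{1+C_t^2/Q_t},\qquad a_t=1+b_t(\alpha d_t+e_t).\tag{2.6}$$

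When $C_t$ is small and $t$ is large, the factor is close to $1-g_t\xi_t$. The relevant growth rate is therefore

$$\gamma(m)=E\log|1-m\xi_1| .$$

**Fact 2.** *There is a constant $\kappa\approx1.556$ such that $\gamma(m)<0$ for $0<|m|<\kappa$ and $\gamma(m)>0$ for $|m|>\kappa$.*

The computation is in Appendix 1.

## 3. STALLING OF THE ONE-PERIOD POLICY

Consider the one-period policy, and let $Q_\infty=\lim Q_t$. If $Q_\infty<\infty$, then $d_t\to0$ and $\bar p_t$ converges by (2.2), so $M=\lim m_t$ exists. Define the *stall event*

$$\mathcal O=\{Q_\infty<\infty,\ C_t\to0,\ M\ne0\}.$$

**Proposition 1.** *Under the one-period policy, $M=\lim m_t$ exists a.s. With probability one, either*

*(i) $Q_\infty=\infty$, $\alpha_t\to\alpha$ and $M=0$, or*

*(ii) $\mathcal O$ occurs and $|M|\le\kappa$.*

*The support of the law of $M$ is exactly $[-\kappa,\kappa]$. In particular $P(\mathcal O)>0$.*

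*Proof.* The lemmas cited are in Appendix 2.

Suppose $Q_\infty=\infty$. Lemma 3(a) gives $\alpha_t\to\alpha$, so $\rho_t\to1$. We have

$$\mu_{t+1}=(1-\rho_t/n_{t+1})\mu_t-\rho_te_t/n_{t+1}.$$

Since $e_t\to0$ and $\sum1/n_t=\infty$, it follows that $\mu_t\to0$. Then $\alpha d_t=\rho_t\bar x_t\to0$, and $m_t\to0$.

Suppose $Q_\infty<\infty$. Then $\mu_t-M=\alpha\sum_{s\ge t}d_s/n_{s+1}$. The dual form of Hardy's inequality,

$$\sum_t\Big(\sum_{s\ge t}|d_s|/s\Big)^2\le4\sum_sd_s^2,$$

shows that $\sum(\mu_t-M)^2<\infty$. Lemma 3(b) therefore excludes $M=0$. By Lemma 3(a), $C_t$ is bounded. As $d_t\to0$ and $g_t\to M\neq0$, equation (2.3) gives $C_t\to0$. Hence $(a_t,b_t)\to(1,M)$, and Lemma 1 gives $t^{-1}\log|C_t|\to\gamma(M)$. Thus $\gamma(M)\le0$, that is, $|M|\le\kappa$.

Finally, by Lemma 2, every $m$ with $0<|m|<\kappa$ belongs to the support. ∎

*Remark.* That learning is complete exactly when $Q_\infty=\infty$ is shown for general rules and almost every parameter in [7, Lemma 3]. Proposition 1 holds for every $\alpha>0$ and $\beta$. The interval $[-\kappa,\kappa]$ depends neither on these parameters nor on the prior.

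## 4. THE OPEN-LOOP FEEDBACK POLICY

**4.1.** Suppose the price has stalled with mean excess demand $m$. By (2.4), $g_t$ is then close to $m/(1-t/T)$. So the average growth rate of $|C_t|$ up to date $uT$ should be

$$f_m(u)=\frac1u\int_0^u\gamma\Big(\frac m{1-s}\Big)\,ds,\qquad f_m(0)=\gamma(m).\tag{4.1}$$

The stall becomes unstable once $|g_t|$ passes $\kappa$. By that time, however, $C_t$ is exponentially small. The price should not move appreciably until this contraction has been undone, that is, until $f_m$ reaches zero. We first describe this zero, and then prove that it governs the policy.

**Proposition 2.** *For $0<|m|<\kappa$ there is $\tau(m)\in(0,1)$ such that $f_m<0$ on $[0,\tau(m))$ and $f_m>0$ on $(\tau(m),1]$. Both $\tau(m)$ and*

$$L(m)=\frac{m^2\tau(m)}{1-\tau(m)}$$

*are continuous, strictly decreasing functions of $|m|$, and tend to zero as $|m|\to\kappa$. As $m\to0$, we have $\tau(m)\to1$ and $L(m)\sim2\log(1/|m|)$.*

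The proof, with an explicit equation for $\tau$, is in Appendix 1. We set $\tau=L=0$ at $m=\pm\kappa$ and also at $m=0$, where there is no stall.

**4.2.** Let $M$ be the limit in Proposition 1, computed from the same noise. Write $\tau=\tau(M)$ and

$$y(u)=\begin{cases}M,&0\le u\le\tau,\\ -M\tau/(1-\tau),&\tau<u\le1.\end{cases}$$

**Proposition 3.** *Under the open-loop feedback policy with normal noise, the following hold in probability as $T\to\infty$:*

*(a) $T^{-1}\sum_{t\le T}\big(m_t-y(t/T)\big)^2\to0$;*

*(b) $T^{-1/4}(S_{T+1}-S^*)\to0$;*

*(c) $J/T\to\lambda\,(1+L(M))$.*

By (a), the scaled stock deficit $(S^*-S_t)/T$ is uniformly close to $\int_0^{t/T}y$. This function is a tent with vertex $(\tau,M\tau)$, and it returns to zero at the horizon.

*Proof.* The letter $A$ denotes constants independent of $T$. We write $V=O_P(V')$ when $V/V'$ is bounded in probability, and $V=o_P(V')$ when this ratio tends to zero in probability.

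*Step 1. The restart date.* Let $\nu_q$ be the first $t\le T$ with $Q_t+|C_t|>q$, and let $\nu_q=T+1$ if there is none. Let $\mathcal O_q$ be the part of $\mathcal O$ on which the one-period policy has $\sup_t(Q_t+|C_t|)<q$.

Apply Lemma 4 with rational values of $u$, and use Proposition 2. If $|M|=\kappa$, use instead that $f_M>0$ on $(0,1)$. We find that on $\mathcal O_q$, in probability,

$$\nu_q/T\to\tau,\qquad T^{-1}\sum_{t<\nu_q}(m_t-M)^2\to0 .\tag{4.2}$$

In case (i) of Proposition 1, $\nu_q$ stays bounded as $T\to\infty$, so (4.2) holds there too. The remaining event $\mathcal O\setminus\mathcal O_q$ has probability tending to zero as $q\to\infty$. By a diagonal choice, there are constants $q_T\to\infty$ such that (4.2) holds in probability on the whole space for $\nu=\nu_{q_T}$.

Since $\tau<1$, we have $P(\nu\le T)\to1$ and $T/r_\nu=O_P(1)$. Now $r_\nu\Delta_\nu=S_1-S^*-\sum_{t<\nu}x_t$. From (4.2), the law of large numbers, and the bound $(\sum_{t<\nu}x_t)^2\le\nu\sum_{t<\nu}x_t^2$, we get

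$$\Delta_\nu=-\frac{M\tau}{1-\tau}+o_P(1),\qquad \Delta_\nu^2=O_P(n_\nu/N).\tag{4.3}$$

On the event in Lemma 3(a), if $\nu\le T$, then $q_T<K+(1+\alpha+\eta)Q_\nu$, and $|\alpha_t-\alpha|\le\eta+K/Q_\nu$ for all $t\ge\nu$. As $\eta$ and $\delta$ in that lemma are arbitrary,

$$\eta_T:=\max_{\nu\le t\le T}|1-\rho_t|=o_P(1).\tag{4.4}$$

*Step 2. The equation after the restart.* Put $U_t=n_tg_t/N$. By (2.4), $U_t=c_0/N-\Delta_t$. We have

$$\Delta_{t+1}=\Delta_t-\frac{x_t-\Delta_t}{r_{t+1}},\qquad x_t-\Delta_t=(1-\rho_t)g_t+\zeta_t .$$

Therefore

$$U_{t+1}=U_t+(1-\rho_t)\pi_tU_t+W_{t+1}-W_t,\tag{4.5}$$

where $\pi_t=N/(n_tr_{t+1})$ and $W_t=\sum_{s<t}\zeta_s/r_{s+1}$.

Introduce the increasing weights $\omega_t=(n_t/r_t)^{1/4}$ and the norm

$$\|U\|=\max_{\nu\le t\le T+1}|U_t|/\omega_t .$$

The $\pi_t$ are bounded uniformly in $T$, and $\omega_{t+1}=(1+\pi_t)^{1/4}\omega_t$. Hence $\pi_t\omega_t\le A(\omega_{t+1}-\omega_t)$. Summing (4.5) gives

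$$\|U-U_\nu\|\le A\eta_T\|U\|+2\|W\| .\tag{4.6}$$

To bound $W$, note that $Ee_s^2\le A/n_s$ and

$$\sum_{s<t}\frac1{r_{s+1}^2}\le\frac{An_t}{Nr_t},\qquad \sum_{s<t}\frac1{n_s^{1/2}r_{s+1}}\le r_t^{-1/2}\sum_{s<t}(n_sr_{s+1})^{-1/2}\le A\Big(\frac{n_t}{Nr_t}\Big)^{1/2}.$$

So $EW_t^2\le An_t/(Nr_t)$. Since $W_t$ is normal,

$$E\sum_{t\le T+1}(W_t/\omega_t)^8\le AN^{-4}\sum_{t\le T+1}(n_t/r_t)^2\le AN^{-2}.$$

Thus $\|W\|=O_P(N^{-1/4})$. By (4.3), $|U_\nu|/\omega_\nu=O_P((n_\nu/N)^{1/4})$. Together with (4.4) and (4.6), this yields

$$\|U\|=O_P\big((n_\nu/N)^{1/4}\big),\qquad \|\Delta-\Delta_\nu\|=\|U-U_\nu\|=o_P(1).\tag{4.7}$$

*Step 3. The limits.* Since $\sum_{t\le T}\omega_t^2\le AN$, the second part of (4.7) gives $\sum_{t=\nu}^T(\Delta_t-\Delta_\nu)^2=o_P(T)$. The first part gives

$$\sum_{t=\nu}^Tg_t^2\le\|U\|^2N^2\sum_{t=\nu}^Tn_t^{-3/2}r_t^{-1/2}\le A\|U\|^2N^{3/2}n_\nu^{-1/2}=O_P(T).$$

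Now $m_t=\Delta_t+(1-\rho_t)g_t-e_t$. By (4.4) it follows that $\sum_{t=\nu}^T(m_t-\Delta_\nu)^2=o_P(T)$. With (4.2) and (4.3), this proves (a).

Part (b) follows from (4.3) and (4.7), because $S_{T+1}-S^*=\lambda\Delta_{T+1}$ and $\omega_{T+1}\le AT^{1/4}$.

Finally, $y$ has only two steps, so the strong law gives

$$T^{-1}\sum_{t\le T}\big(y(t/T)+\xi_t\big)^2\to1+\int_0^1y^2=1+L(M).$$

Together with (a) and (b), this proves (c). ∎

A marketeer who knew $(\alpha,\beta)$ could set $m_t=\Delta_t$. He would have $E\Delta_t^2=O(1/r_t)$ and hence $EJ=\lambda T+O(\log T)$. So $\lambda L(M)$ is the loss per period relative to full information. Propositions 1–3 and Fatou's lemma give the following.

**Corollary.** *The limit law of $J/(\lambda T)-1$ has support $[0,\infty)$, and $\liminf_T EJ/T>\lambda$.*

Some rounded values are shown below. The last row is the limit of $T^{-1}\sum m_t^2$ under the one-period policy.

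| $\lvert M\rvert$ | 1.5 | 1 | 0.5 | 0.1 |
|---|---|---|---|---|
| restart fraction $\tau$ | 0.07 | 0.62 | 0.94 | 0.999 |
| $L(M)$ | 0.17 | 1.6 | 4.0 | 9.9 |
| $M^2$ | 2.25 | 1 | 0.25 | 0.01 |

A smaller error builds up a smaller imbalance. But the imbalance is acted on so much later that working it off costs more.

**4.3.** The marketeer always restarts before the horizon because $f_m(1)>0$ for all $m\ne0$. For $m>0$, a change of variable in (4.1) gives

$$uf_m(u)=m\int_m^{m/(1-u)}\gamma(k)\,\frac{dk}{k^2}.\tag{4.8}$$

Appendix 1 shows that $\int_0^\infty\gamma(k)k^{-2}dk=0$ for normal noise. Thus contraction and expansion balance exactly as $m\to0$. We now show that a slight skewness upsets the balance.

Let $Z$ be standard normal with density $\varphi$. Let $\psi$ be a bounded odd function of compact support such that

$$E[Z\psi(Z)]=0,\qquad s_\psi:=E[\psi(Z)Z\log|Z|]\ne0 .$$

Such functions exist because $z$ and $z\log z$ are linearly independent on $(0,1)$. Give the noise the density $\varphi(1+\varepsilon\psi)$. For small $\varepsilon$ this density is bounded and positive, with mean zero and variance one. The marketeer continues to use (2.1) and (2.3).

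**Proposition 4.** *For every sufficiently small $\varepsilon\ne0$ there is an event of positive probability, contained in $\mathcal O$, on which the open-loop feedback policy satisfies*

$$(S_{T+1}-S^*)/T\to-M\ne0,\qquad J/T^2\to M^2$$

*in probability.*

*Proof.* The growth rate is now $\gamma_\varepsilon=\gamma+\varepsilon\chi$, where $\chi(k)=E[\psi(Z)\log|1-kZ|]$ is odd. Since $E\psi(Z)=E[Z\psi(Z)]=0$, the function $\chi$ is bounded and is $O(k^2)$ at zero. The same two identities and the substitution $v=1/k$ give

$$\int_0^\infty\chi(k)\frac{dk}{k^2}=\Big[E\,\psi(Z)(v-Z)\log|v-Z|\Big]_{v=0}^{v=\infty}=s_\psi .$$

Suppose $\varepsilon s_\psi<0$. In the other case the same argument applies with negative $m$, since $\gamma$ is even and $\chi$ is odd. Put $\Gamma_\varepsilon(K)=\int_0^K\gamma_\varepsilon(k)k^{-2}dk$.

By Appendix 1, $\Gamma_0(K)<0$ for $0<K<\infty$, and $\gamma(k)\le-ck^2$ on $(0,1]$ for some $c>0$. So for small $\varepsilon$ we have $\gamma_\varepsilon<0$ on $(0,1]$. There is also $K_0$, independent of $\varepsilon$, such that $\Gamma_\varepsilon(K)\le\varepsilon s_\psi/2$ for $K\ge K_0$. On the compact interval $[1,K_0]$, $\Gamma_\varepsilon$ is negative for small $\varepsilon$. Hence $\sup_{K\ge1}\Gamma_\varepsilon(K)<0$.

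Since $\Gamma_\varepsilon(0)=0$, there is an interval $I=(0,m_0)$ such that $\Gamma_\varepsilon(K)<\Gamma_\varepsilon(m)$ whenever $m\in I$ and $m<K\le\infty$. By (4.8), with $\gamma_\varepsilon$ in place of $\gamma$, we have $f_m<0$ on all of $[0,1]$ for $m\in I$.

The event $\mathcal O\cap\{M\in I\}$ has positive probability by Lemma 2. Lemma 4(c), with $u=1$ and arbitrarily large $q$, gives $\sum_{t\le T}(m_t-M)^2=o_P(T)$ on this event. Both limits follow. ∎

## 5. CONCLUSIONS AND DISCUSSIONS

The asymptotic equivalence asserted in [1] between the cautious Bayesian policies and stochastic approximation fails on an event of positive probability. With normal noise, the stock target repairs the failure in time to be met up to $o_P(T^{1/4})$. The repair has a cost proportional to the horizon, and among stalled paths this cost is largest for those which came closest to clearing the market. With slightly skewed noise the repair need not come at all.

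A wrong prior is not the cause. Replacing $p$ by $-p$ extends the results to $\alpha<0$. Propositions 1 and 3 therefore remain true when the parameters are drawn from the marketeer's own prior.

We have found the support of $M$ but not its law, and we have bounded the expected cost only from below. The delay also relies on $C_t$ becoming exponentially small. Price rounding, or an outside source of price variation, would need a separate analysis.

## APPENDIX 1. THE RESTART FRACTION AND THE LOSS

*The Threshold*

For $v>0$ let

$$h(v)=\gamma(1/v)=E\log|v-Z|-\log v,$$

$$D(v)=e^{-v^2/2}\int_0^ve^{s^2/2}ds=\sum_{j\ge0}\frac{(-1)^jv^{2j+1}}{1\cdot3\cdots(2j+1)}.$$

The function $D$ is a rescaled Dawson integral. It satisfies $D'=1-vD$, and $D(v)=v^{-1}+v^{-3}+O(v^{-5})$ at infinity.

The variable $(v-Z)^2$ is chi-square with $1+2j$ degrees of freedom, where $j$ is Poisson with mean $v^2/2$. Raising $j$ by one raises its expected logarithm by $2/(1+2j)$. Termwise differentiation therefore gives

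$$\frac d{dv}E\log|v-Z|=ve^{-v^2/2}\sum_{j\ge0}\frac{(v^2/2)^j}{j!\,(1+2j)}=D(v).$$

Thus

$$h(v)=h_0-\log v+\int_0^vD,\qquad h_0=E\log|Z|=-0.635181\ldots\tag{A.1}$$

The function $e^{v^2/2}h'(v)$ has derivative $e^{v^2/2}/v^2$, so it increases from $-\infty$ to $+\infty$. Hence $h$ first decreases and then increases. Also $h(0+)=\infty$, and $h(\infty)=\gamma(0)=0$ by the continuity in Lemma 1. So $h$ has a single zero $v_0$, and is positive before it and negative after it. From (A.1), $v_0\approx0.6427$. This proves Fact 2, with $\kappa=1/v_0$.

*The Restart Fraction*

Using $D'=1-vD$, we find

$$H(v):=\int_0^vh=vh(v)+D(v).\tag{A.2}$$

The expansion of $D$ gives $h(v)=-1/(2v^2)+O(v^{-4})$, and hence $H(v)\sim1/(2v)$ at infinity. So $H$ increases from zero on $(0,v_0)$ and decreases to zero on $(v_0,\infty)$. In the notation of Section 4.3, $\Gamma_0(K)=-H(1/K)$. This is negative and tends to zero as $K\to\infty$.

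Let $v=1/|m|>v_0$, and let $\tilde v<v_0$ be the other solution of $H(\tilde v)=H(v)$. Since

$$uf_m(u)=\frac{H(v)-H(v(1-u))}{v},$$

the sign statement in Proposition 2 holds, with

$$\tau=1-\frac{\tilde v}{v},\qquad L=\frac1{v\tilde v}-\frac1{v^2}.\tag{A.3}$$

As $v$ increases from $v_0$ to $\infty$, $\tilde v$ decreases continuously from $v_0$ to $0$. This gives the assertions about $\tau$, and the limit of $L$ as $|m|\to\kappa$. Near zero, $H(s)\sim s\log(1/s)$, so $\tilde v\log(1/\tilde v)\sim1/(2v)$ as $v\to\infty$. Hence $\log(1/\tilde v)\sim\log v$, and $L\sim2\log v$.

*Monotonicity of the Loss*

Differentiating $H(\tilde v)=H(v)$ and (A.3), we obtain

$$\frac{d\log L}{d\log v}=\frac{1+z}{\tau}-2,\qquad z=\frac{v|h(v)|}{\tilde vh(\tilde v)}>0 .$$

We must show that $1+z>2\tau$.

First we bound the denominator of $z$. Since $D(s)\le s$,

$$sh(s)\le s(h_0-\log s)+s^3/2 .$$

The derivative of the right side is convex, and is negative at $0.22$ and at $0.65$. So the maximum of the right side over $(0,v_0)$ lies in $(0,0.22]$. Therefore

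$$\tilde vh(\tilde v)\le e^{h_0-1}+(0.22)^3/2<0.201 .$$

The alternating series for $D$, with (A.1) and (A.2), gives the rounded values

$$H(1/3)=0.494,\quad H(0.4)=0.523,\quad H(0.8)=0.551,\quad H(1)=0.516,$$

$$h(0.8)=-0.123,\quad h(1)=-0.208,\quad h(1.7)=-0.2142,\quad D(1.7)=0.7168 .$$

On any interval to the right of $v_0$, the minimum of $|h|$ is attained at an endpoint. There are four cases.

1. If $v\le0.8$, then $\tilde v>0.4$, so $\tau<1/2$.
2. If $0.8\le v\le1$, then $\tilde v>1/3$, so $\tau<2/3$. Also $z>0.09/0.201>1/3$.
3. If $1\le v\le1.7$, then $z>0.207/0.201>1$.
4. Let $v\ge1.7$, and put $G=D/v+2h$. For $v>1$, $G'$ has the sign of $e^{v^2/2}\big(D-v/(v^2-1)\big)$, whose derivative is $2e^{v^2/2}/(v^2-1)^2>0$. So $G'$ can change sign only from negative to positive. Since $G(1.7)<0$ and $G(\infty)=0$, we have $G(v)\le0$. By (A.2), $v|h(v)|\ge H(v)=H(\tilde v)>\tilde vh(\tilde v)$, so $z>1$.

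In each case $1+z>2\tau$. This completes the proof of Proposition 2. ∎

## APPENDIX 2. CONVERGENCE ESTIMATES

Lemma 3 requires normal noise. Lemmas 1, 2 and 4 require only that the $\xi_t$ be independent and identically distributed, with mean zero, variance one, and a bounded, everywhere positive density. In those lemmas $\gamma$ and $f_m$ are computed from that density.

*The Logarithm of the Product*

We use the Hájek–Rényi–Chow inequality [13] in the following form. If $X_t$ is a martingale with $X_1=0$ whose increments have variance at most $V$, then

$$P(|X_t|>\varepsilon t\text{ for some }t\ge k)\le2V/(\varepsilon^2k).\tag{B.1}$$

**Lemma 1.** *The function $\ell(a,b)=E\log|a-b\xi_1|$ is continuous away from the origin. For every $T\le\infty$, a.s. $C_t\ne0$ for all $t$, and*

$$\log|C_t|=\log|C_1|+\sum_{s<t}\ell(a_s,b_s)+X_t .$$

*Here $X_t$ is a martingale whose increments have conditional variance at most a constant $V$, which depends only on the noise law. In particular (B.1) holds uniformly in $T$, and $X_t/t\to0$ a.s. when $T=\infty$.*

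*Proof.* Let $a^2+b^2=1$ and $s\le1/4$. If $|b|\ge\sqrt s$, the density bound gives $P(|a-b\xi_1|\le s)\le A\sqrt s$. If $|b|<\sqrt s$, the same event forces $|b\xi_1|>1/2$, which has probability at most $4s$. Also $|a-b\xi_1|\le1+|\xi_1|$.

Hence $\log|a-b\xi_1|$ is bounded in $L^2$ on the unit circle. Uniform integrability gives the continuity of $\ell$ there. Rescaling $(a,b)$ only adds a constant to the logarithm, so continuity and the variance bound hold for all $(a,b)\ne0$.

In (2.6), the pair $(a_t,b_t)$ is determined by $\xi_1,\dots,\xi_{t-1}$. It is never zero, because $b_t=0$ implies $a_t=1$. Taking logarithms in (2.6) completes the proof. ∎

Since $\gamma(k)=\log|k|+O(1)$ at infinity, $f_m$ is continuous on $[0,1]$.

*Reachable States*

Under the one-period policy we may choose $\bar x_2,\bar x_3,\dots$ freely by choosing the noise. In these variables

$$C_{t+1}=C_t-n_td_t(\bar x_{t+1}-\bar x_t).\tag{B.2}$$

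We use two moves.

(S1) Suppose $C_t\ne0$, and choose $\bar x_{t+1}=0$. Then $C_{t+1}=C_t+n_td_t\bar x_t\ne0$, because $C_td_t\bar x_t\ge0$. Also $d_{t+1}=0$, so $C$ and $Q$ do not change in the next step. Thus $d_{t+2}$ is a nonzero multiple of $\bar x_{t+2}$, and can be given any value.

(S2) If $d_t\ne0$, then $C_{t+1}$ can be given any value, by (B.2).

**Lemma 2.** *If $\gamma(m)<0$ and $\delta>0$, then $P(\mathcal O\cap\{|M-m|\le\delta\})>0$.*

*Proof.* Note that $m\neq0$, and that $\mu_2$ is not random. After moving $m$ slightly, we may assume $m\ne\mu_2$. By continuity of $\ell$, we can reduce $\delta$ below $|m|$ and choose $c>0$ and $k\ge5$ so that $\ell(a_t,b_t)\le-2c$ whenever

$$t\ge k,\qquad|\mu_t-m|\le\delta,\qquad|e_t|\le\delta,\qquad|C_t|\le\delta .\tag{B.3}$$

By (B.1), we can take $k$ so large that, conditionally on any $\xi_1,\dots,\xi_{k-1}$, the following event has probability at least $1/2$:

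$$|X_t-X_k|\le ct\quad\text{and}\quad|\xi_k+\dots+\xi_{t-1}|\le\delta n_t/2\qquad\text{for all }t\ge k.\tag{B.4}$$

Use (S1) at $t=1$ to choose $d_3\ne0$ with $\mu_4=m$. Use (S2) to make $C_4=0$. Then $\mu_t=m$ and $C_t=0$ at all later dates, and $\xi_{k-1}$ can be chosen so that $e_k=0$. The state is continuous in the noise, and the noise density is positive. So for every $\varepsilon>0$ the event

$$|\mu_k-m|<\delta/2,\qquad|e_k|<\delta/2,\qquad|C_k|<\varepsilon$$

has positive probability, and so does its intersection with (B.4).

On that intersection $|e_t|\le\delta$ for all $t\ge k$. If (B.3) has held at dates $k,\dots,t-1$, then Lemma 1 and (2.3) give

$$|C_t|\le\varepsilon e^{2ck-ct},\qquad|\mu_t-\mu_k|\le\alpha(|m|+2\delta)\,\varepsilon\sum_{s\ge k}e^{2ck-cs}.$$

For small $\varepsilon$ this implies (B.3) at date $t$. By induction the bounds hold for all $t\ge k$. Hence $C_t\to0$, $\sum d_t^2<\infty$ and $|M-m|\le\delta$. ∎

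*The Slope Estimate*

The next proof treats the intercept as random, which is the Bayesian embedding idea of [14], [15]. That method ordinarily leaves an exceptional null set of parameters. We remove this set by showing that the noise itself randomizes the state sufficiently after six periods.

**Lemma 3.** *Let the noise be normal.*

*(a) For $\eta,\delta>0$ there is $K$ such that, for all sufficiently large $T$ and for $T=\infty$,*

$$P\big(|C_t-\alpha Q_t|\le K+\eta Q_t\text{ for all }t\big)\ge1-\delta .$$

*(b) Under the one-period policy, $\sum_t\mu_t^2=\infty$ a.s.*

*Proof.* Put $Y_t=(\bar x_t,Q_t,C_t)$. By (2.1) and (2.3)–(2.5), $Y_{t+1}$ is a function of $Y_t$ and $\zeta_t$, and $(Y_t,e_t)$ is a Markov process. Let $\Phi_T$ be the map $(\xi_1,\dots,\xi_6)\mapsto(Y_7,e_7)$.

*Claim.* The derivative of $\Phi_\infty$ has rank four almost everywhere.

The map is real analytic, so it suffices to find one point of rank four. Take $\bar x_2=\bar x_4=0$. By (S1) and (S2), we may use $(d_3,d_5,C_6,\bar x_7)$ as smooth parameters near the point where $d_3=0$, $d_5=1$, $C_6=0$ and $\bar x_7=\bar x_6$.

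Both $d_6$ and $\bar x_7-\bar x_6$ vanish at this point. So by (B.2), $C_7$ and $C_6$ have the same differential there. When $C_6=0$,

$$\bar p_7=\bar p_2+d_3/n_4+d_5/n_6,\qquad Q_7=Q_2+w_3d_3^2+w_5d_5^2 .$$

The Jacobian matrix of $(\bar p_7,Q_7,C_7,\bar x_7)$ is therefore block triangular, with determinant $2w_5/n_4\ne0$. Since $e_7=\bar x_7-\beta+\alpha\bar p_7$ and $\alpha\ne0$, the Claim follows.

By (2.4), $\Phi_T\to\Phi_\infty$ locally uniformly, together with first derivatives. At a point of rank four, append two of the noise coordinates to $\Phi_\infty$ so that the derivative becomes invertible. On a small ball about that point, the maps $\Phi_T$ so extended are injective for all large $T$, with Jacobians bounded away from zero and uniformly bounded images.

Finitely many such balls make up an event $\Omega$ of probability at least $1-\delta/2$. By change of variables, the law of $(Y_7,e_7)$ restricted to $\Omega$ has bounded density and bounded support, uniformly for large $T$.

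Let $P_\Upsilon$ be the law of the process started at date 7 with $Y_7=\Upsilon$ and $e_7\sim N(0,1/n_7)$. A normal density is bounded below on bounded sets. So there are a constant $A$ and a compact set of states $\mathcal K$ such that

$$P(F\cap\Omega)\le A\int_{\mathcal K}P_\Upsilon(F)\,d\Upsilon\tag{B.5}$$

for all large $T$, including $T=\infty$, and every event $F$ determined by $(Y_t,e_t)_{t\ge7}$.

If $e_t\sim N(0,1/n_t)$, then $e_{t+1}$ and $\zeta_t$ are uncorrelated, jointly normal variables with variances $1/n_{t+1}$ and $1/w_t$. By induction, under $P_\Upsilon$ the $\zeta_t$ are independent $N(0,1/w_t)$ variables, and $e_t$ is independent of $\zeta_7,\dots,\zeta_{t-1}$, hence of $Y_t$.

(a) Let $B_t=C_t-\alpha Q_t$. Its increment is $-w_td_t\zeta_t$. Under $P_\Upsilon$, given the earlier $\zeta$'s, this is centered normal with variance $Q_{t+1}-Q_t$. So

$$\exp\{\pm2\eta(B_t-B_7)-2\eta^2(Q_t-Q_7)\}$$

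are positive martingales of mean one. The maximal inequality gives

$$P_\Upsilon(|B_t-B_7|>K+\eta Q_t\text{ for some }t\ge7)\le2e^{-2\eta K}.$$

The variables $B_1,\dots,B_7$ are uniformly bounded on $\Omega$. Now apply (B.5) and take $K$ large.

(b) Since $\mu_t=\bar x_t-e_t$ and $e_t$ is independent of $\bar x_t$, we have $P_\Upsilon(\mu_t^2<\varepsilon^2/n_t)\le\varepsilon$. Suppose that $F=\{\sum_{t\ge7}\mu_t^2\le K\}$ had $P_\Upsilon(F)=2\varepsilon>0$. Then

$$K\ge\sum_{t\ge7}E_\Upsilon[\mu_t^2;F]\ge\sum_{t\ge7}\varepsilon^3/n_t=\infty,$$

which is impossible. So $P_\Upsilon(F)=0$ for every $\Upsilon$ and $K$. By (B.5), $P(F)\le\delta/2$, and $\delta$ is arbitrary. ∎

*The Stalled Phase*

Let $\nu=\nu_q$ and $\mathcal O_q$ be as in Step 1 of the proof of Proposition 3, with $q$ fixed.

**Lemma 4.** *Under the open-loop feedback policy, the following hold as $T\to\infty$.*

*(a) If $0<u<1$, then $\sum_{t<\nu,\,t\le uT}(m_t-M)^2=o(T)$ a.s. on $\mathcal O_q$.*

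*(b) If $0<u<1$, then $P(\mathcal O_q,\ f_M(u)>0,\ \nu>uT)\to0$.*

*(c) Let $0<u\le1$ and $F=\mathcal O_q\cap\{\max_{[0,u]}f_M<0\}$. Then $P(F,\ \nu\le uT)\to0$, and $\sum_{t\le uT}(m_t-M)^2=o_P(T)$ on $F$.*

*Proof.* First let $u<1$, and fix a typical noise path in $\mathcal O_q$. Call a date $t$ *quiet* if $t<\nu$ and $t\le uT$. Each fixed date is quiet for large $T$, because the state at that date converges to the one-period state. Write $o_k$ for an error which tends to zero, uniformly over the dates indicated, when first $T\to\infty$ and then $k\to\infty$.

By (2.2), $|\mu_t-\mu_k|\le\alpha\sqrt{q/n_k}$ for $k\le t<\nu$. Hence

$$\mu_t=M+o_k\qquad(k\le t<\nu).\tag{B.6}$$

By (2.4), $g_t$ is bounded over the quiet dates, and

$$g_t=\frac M{1-t/T}+o_k\qquad(t\ge k\text{ quiet}).\tag{B.7}$$

The sum of $w_td_t^2$ over all quiet dates but the last is at most $q$. At the last one, $|d_t|\le q|g_t|$. So the sum of $d_t^2$ over quiet dates stays bounded as $T\to\infty$. With (B.6) and $m_t=\mu_t-\alpha d_t$, this proves (a).

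For large $k$ and $T$, (B.7) gives $|g_t|\ge|M|/2$ at quiet dates $t\ge k$. At these dates $(a_t,b_t)$ lies in a compact set not containing the origin, and by (2.3),

$$|C_t|\le2|M|^{-1}(1+q^2/Q_1)\,|d_t| .$$

So the sum of $C_t^2$ over quiet dates also stays bounded. In particular, $C_t$ and $d_t$ exceed any given positive level at only a bounded number of quiet dates.

By (2.6), (B.7) and the continuity of $\ell$, the difference

$$\ell(a_t,b_t)-\gamma\big(M/(1-t/T)\big)$$

is therefore bounded over the quiet dates. Its absolute value exceeds any given $\varepsilon>0$ at a number of them which stays bounded as $T\to\infty$. Comparing a Riemann sum with (4.1), we get

$$t^{-1}\sum_{s<t}\ell(a_s,b_s)=f_M(t/T)+o_k\qquad\big(k\le t\le\min(\nu,uT)\big).$$

Lemma 1 and (B.1) now yield, for every $\varepsilon>0$,

$$\lim_{k\to\infty}\limsup_{T\to\infty}P\Big(\mathcal O_q,\ \max_{k\le t\le\min(\nu,uT)}\big|t^{-1}\log|C_t|-f_M(t/T)\big|>\varepsilon\Big)=0 .\tag{B.8}$$

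If $\nu>uT$, then $|C_t|\le q$ at $t=\lfloor uT\rfloor$. So (b) follows from (B.8).

For (c), it suffices to treat the part of $F$ on which $\max_{[0,u]}f_M\le-2c$, for each $c>0$. Let $u<1$. By (B.8), outside an event of arbitrarily small probability,

$$|C_t|\le e^{-ct}\qquad\big(k\le t\le\min(\nu,uT)\big)\tag{B.9}$$

when $k$ and then $T$ are large. Since $|d_t|\le|g_tC_t|$, we have $Q_t+|C_t|\le Q_k+O(e^{-ck})$ at these dates. As $T\to\infty$, $Q_k$ tends to its one-period value, which is at most $Q_\infty<q$. So for large $k$ and $T$ the level $q$ is not crossed, and $\nu>uT$. The second assertion of (c) then follows from (a).

Finally let $u=1$. By (2.2), $\bar x_t$ is bounded for $t<\nu$, uniformly in $T$. At these dates $g_t$ and $d_t$ are $O(N/r_t)$, and Jensen's inequality gives

$$\ell(a_t,b_t)\le\log(|a_t|+|b_t|)\le O(1)+2\log(N/r_t).$$

If $u'<1$ is close enough to one, the sum of these bounds over $\lfloor u'T\rfloor\le t\le T$ is below $cT/4$ for large $T$, outside an event of arbitrarily small probability. Also $\max_{t\le T}|X_t|=o_P(T)$. Starting from (B.9) at $t=\lfloor u'T\rfloor$, we obtain

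$$|C_t|\le e^{-cT/2}\qquad\big(u'T\le t\le\min(\nu,T)\big).$$

The corresponding $d_t$ with $t<\nu$ are $O(Te^{-cT/2})$, so together they add $o(1)$ to $Q_t$. Hence $\nu>T$, and $\sum_{t\le T}d_t^2$ is bounded. With (B.6), this gives $\sum_{t\le T}(m_t-M)^2=o_P(T)$ on $F$. ∎
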